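\documentclass[conference,a4paper,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,stmaryrd,cite,xspace}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}

\newcommand{\kw}[1]{\mathtt{#1}}
\newcommand{\Prop}{\kw{Prop}}
\newcommand{\Set}{\kw{Set}}
\newcommand{\Type}{\kw{Type}}
\newcommand{\Prf}{\kw{Prf}}
\newcommand{\rec}{\kw{rec}}
\newcommand{\tr}[1]{\llbracket #1\rrbracket}
\newcommand{\quo}[1]{\langle #1\rangle}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\vax}{\vdash_{\mathrm{ax}}}
\newcommand{\vD}{\vdash_{\Delta}}
\newcommand{\virr}{\vdash_{\Delta}^{\mathrm{irr}}}
\newcommand{\ty}{\mathsf{ty}}
\newcommand{\fn}{\mathsf{fn}}
\newcommand{\con}{\mathsf{con}}
\newcommand{\atm}{\mathsf{at}}
\newcommand{\lam}{\mathsf{lam}}
\newcommand{\coq}{\textsf{Coq}\xspace}
\newcommand{\cic}{\textsf{CIC}\xspace}
\newcommand{\cicr}{$\mathsf{CIC}_{\mathsf{ref}}$\xspace}
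\newcommand{\cica}{$\mathsf{CIC}_{\mathsf{ax}}$\xspace}

\title{The Refined Calculus of Inductive Constructions with Axioms:
Parametricity and Classical Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend Keller and Lasson's abstraction theorem to programs whose proofs
use arbitrary axioms. If such proofs act on programs only through absurdity,
equality of data and well-founded recursion, the free theorems are derivable
at every type, using definitional proof irrelevance. If all the eliminations
of the Calculus of Inductive Constructions are allowed, the free theorems
remain true in a set-theoretic model, for all propositional axioms true in
that model, at a class of types that includes the prenex polymorphic types
over the usual data types. They need not then be derivable: excluded middle
and functional extensionality yield a term of type $\forall A.\,A\to A$ whose
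free theorem is independent. The last two results assume countably many
inaccessible cardinals.
\end{abstract}

\section{Introduction}

Developments in the Calculus of Inductive Constructions (\cic), the logic of
\coq, often assume axioms such as excluded middle, extensionality or choice.
Extraction erases the axioms that occur only in proofs~\cite{Let08}. One
therefore expects that they cannot make a polymorphic program less uniform.

Reynolds' abstraction theorem~\cite{Rey83} makes uniformity precise, and it
is the source of Wadler's free theorems~\cite{Wad89}. Bernardy \emph{et
al.}~\cite{BJP10} recast it as a translation of Pure Type Systems. Keller and
Lasson~\cite{KL12a,KL12b} obtained relations valued in $\Prop$ by passing to
a refinement \cicr of \cic. They proved the abstraction theorem there, with
strong elimination restricted to small inductive definitions.

Their theorem applies to a term that uses an axiom only if the axiom is
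itself parametric, and excluded middle is not~\cite[\S5.4]{KL12b}. Indeed,
the translation allows $\top$ to be related to $\bot$, while the two
corresponding instances of excluded middle select different disjuncts. Later
translations~\cite{AM17,TTS21,CCM24} also need a witness for each axiom. They
can relate propositions more tightly, at the price of conditions on the
relations between types, which in the extreme must be equivalences.

In this paper we keep arbitrary relations and ask for no witnesses. We prove
three results.
\begin{itemize}
\item We extend \cicr to a calculus \cica that can import any proof of \cic
  from any axioms. Imported proofs can be used in programs through absurdity,
  equality of data and well-founded recursion. The abstraction theorem holds
  for \cica at every type, with definitional proof irrelevance in the target
  (Theorem~\ref{thm:abs}). On \cicr, presented with recursors, this is the
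  theorem of Keller and Lasson, and irrelevance is not used.
\item For the whole of \cic, including strong elimination over non-small
  definitions and casts along equalities of types, we prove an abstraction
  theorem in a set-theoretic model with inaccessible cardinals. It allows any
  axioms that hold in the model, used inside proofs and types. It gives the
  usual free theorems at \emph{flat} types, which are built from closed
  prenex polymorphic types (Theorem~\ref{thm:model}).
\item In that generality truth cannot be improved to derivability, even at
  the type $\forall A.\,A\to A$ (Theorem~\ref{thm:indep}, under the same
  set-theoretic assumption). In particular, Theorem~\ref{thm:abs} fails if
  imported equalities of types can be eliminated.
\end{itemize}

Several ingredients come from earlier work. Anand and Morrisett~\cite{AM17}
pointed out the value of relating any two proofs. Logical relations that
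ignore erased terms are used to prove extraction correct, most recently
in~\cite{TB26,Dan26}; there they compare a program with its erasure. The atoms
in our model play the role of Morris's seals~\cite{Mor73}. The countermodel
for Theorem~\ref{thm:indep} borrows the idea of the cardinal model of Bauer
and Winterhalter~\cite{Win20}.

\section{\cica: the Refined Calculus with Axioms}

\subsection{The underlying calculi}

The sorts of \cic are $\Prop<:\Type_0<:\Type_1<:\cdots$. Conversion is a
typed judgement $\Gamma\vdash M\equiv N:A$, as in~\cite{LW11}. Inductive
families follow Dybjer's schema~\cite{Dyb91}, and we use recursors in place of
$\kw{case}$ and guarded $\kw{fix}$. Below, $p,y,z,v,h,D_j,E,F$ denote lists.
An inductive definition of sort $r$ has the form
\[
  I:\forall p\,y.\,r,\qquad c_j:\forall p\,z.\,I\,p\,D_j .
\]
An argument $z_k$ is \emph{recursive} if its type is $\forall v.\,I\,p\,E$.
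There are no other occurrences of $I$, and recursive arguments do not occur in
later types or in $D_j$. If $r\neq\Prop$, the types of the arguments have
level at most that of $r$. The recursor into a sort $s$ takes a motive
$C:\forall y.\,I\,p\,y\to s$ and branches $F$, and satisfies
\begin{equation}\label{eq:iota}
  \rec\,p\,C\,F\,D_j\,(c_j\,p\,z)\equiv F_j\,z\,h,
  \qquad h_k=\lambda v.\,\rec\,p\,C\,F\,E\,(z_k\,v),
\end{equation}
with one $h_k$ for each recursive $z_k$. If $r=\Prop\neq s$, then $I$ must be
a \emph{singleton}: it has at most one constructor, and each argument of that
constructor is a proof or is one of the indices $D_j$ (see~\cite{Car19}).
Examples are $\bot$, equality, and the accessibility predicate $\kw{Acc}$,
whose constructor is
$\kw{intro}:\forall x.\,(\forall y.\,R\,y\,x\to\kw{Acc}\,R\,y)\to
\kw{Acc}\,R\,x$. We write $\star$ for the constructor of $\top:\Prop$.

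The calculus \cicr of~\cite{KL12a} has sorts $\Prop:\Type_1$,
$\Set_i:\Type_{i+1}$ for $i\geq0$, and $\Type_i:\Type_{i+1}$ for $i\geq1$.
A product with codomain in $\Prop$ is in $\Prop$. Any other product lies in
the hierarchy of its codomain, at the larger of the two levels, a domain in
$\Prop$ counting as level $0$. Both hierarchies are cumulative, and
$\Prop<:\Set_1$. A definition in $\Set_i$ may be eliminated into $\Type_j$
only if it is \emph{small}, meaning that the types of its constructor
arguments all lie in $\Prop$ or in some $\Set_k$. The erasure $|\cdot|$ into
\cic replaces $\Set_i$ by $\Type_i$.

\subsection{Importing proofs}

Fix a set $\Delta$ of \emph{axioms}, that is, constants of \cic with closed
types of any sort and no computation rules. We write $\vD$ for derivability
in \cic with these constants.

The calculus \cica, with judgement $\vax$, extends \cicr with two constants
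\[
  \Omega:\Type_1,\qquad \Prf:\Omega\to\Prop,
\]
and with a term $\quo{M}$ for each term $M$ of \cic over $\Delta$. The type
$\Omega$ is the type of imported propositions. Erasure and substitution are
extended by
\[
  |\Omega|=\Prop,\quad |\Prf|=\lambda P:\Prop.\,P,\quad |\quo{M}|=M,\quad
  \quo{M}[N/x]=\quo{M[|N|/x]}.
\]
In a well-formed context $\Gamma$, propositions and proofs are imported by
\[
  \frac{|\Gamma|\vD P:\Prop}{\Gamma\vax\quo{P}:\Omega}
  \qquad\qquad
  \frac{\Gamma\vax P:\Omega\qquad|\Gamma|\vD M:|P|}
       {\Gamma\vax\quo{M}:\Prf\,P}
\]
and they are compared in \cic: when $B$ is $\Omega$ or $\Prf\,P$,
\begin{equation}\label{eq:conv}
  \frac{\Gamma\vax M:B\qquad\Gamma\vax N:B\qquad
        |\Gamma|\vD|M|\equiv|N|:|B|}{\Gamma\vax M\equiv N:B}.
\end{equation}
Between the brackets one may use every axiom of $\Delta$ and every elimination
of \cic. We abbreviate $\Prf\,\quo{P}$ to $[P]$.

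Finally, imported proofs have three eliminators, for all sorts $r,s$ and all
$i$:
\begin{align*}
  \kw{abort}:{}&\forall C:s.\;[\bot]\to C,\\
  \kw{cast}:{}&\forall(A:\Set_i)(a:A)(C:\forall b:A.\,[a=b]\to s).\;
     C\,a\,\quo{\kw{refl}}\to\forall(b:A)(e:[a=b]).\,C\,b\,e,\\
  \kw{wf}:{}&\forall(A:r)(R:A\to A\to\Omega)(C:A\to s).\\
     &\quad(\forall x.\,(\forall y.\,\Prf\,(R\,y\,x)\to C\,y)\to C\,x)\to
     \forall x.\,[\kw{Acc}\,R\,x]\to C\,x.
\end{align*}
For well-typed arguments they satisfy
\begin{align*}
  \kw{cast}\,A\,a\,C\,u\,a\,\quo{\kw{refl}}&\equiv u,\\
  \kw{wf}\,A\,R\,C\,f\,x\,\quo{\kw{intro}\,x\,h}&\equiv
     f\,x\,(\lambda y\,e.\,\kw{wf}\,A\,R\,C\,f\,y\,\quo{h\,y\,e}).
\end{align*}
They erase to the terms of \cic defined by the recursors of $\bot$, equality
and $\kw{Acc}$, which satisfy the same equations. Note that $\kw{cast}$
requires $A:\Set_i$; this is what we mean by equality of data.

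Rule by rule, erasure sends $\vax$ to $\vD$. A term of \cica is thus a term of
\cic over $\Delta$ with additional annotations.

\section{Parametricity}\label{sec:param}

We write $\virr$ for $\vD$ with \emph{definitional proof irrelevance}: if
$Q:\Prop$ and $M,N:Q$, then $M\equiv N:Q$. This rule is studied
in~\cite{Wer08} and is part of Lean~\cite{Car19}. It is not a rule of the sort
$\Prop$ of \coq.

In the target, erasure is left implicit. The term $M'$ is $M$ with its
variables primed; constants and axioms are unchanged. We write $\ov{M}$ for
the three terms $M,M',\tr{M}$, and $\ov{x:A}$ or $\ov{x}$ for the three
binders $(x:A)(x':A')(x_R:\tr{A}\,x\,x')$. Both notations extend to lists.

\begin{dfn}[Parametricity relation]
Let $\hat s=\Prop$ if $s$ is $\Prop$ or $\Set_i$, and $\hat s=s$ otherwise.
Contexts are translated by replacing each $x:A$ with $\ov{x:A}$. The clauses
of~\cite{KL12a} are
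\begin{gather*}
  \tr{s}=\lambda(x\,x':s).\,x\to x'\to\hat s,\qquad
  \tr{\forall x:A.B}=\lambda f\,f'.\,\forall\ov{x:A}.\,
     \tr{B}\,(f\,x)\,(f'\,x'),\\
  \tr{x}=x_R,\qquad
  \tr{\lambda x:A.M}=\lambda\ov{x:A}.\,\tr{M},\qquad
  \tr{M\,N}=\tr{M}\,\ov{N},
\end{gather*}
together with, for each $I$, the inductive definition
\[
  \tr{I}:\forall\ov{p}\,\ov{y}.\,I\,p\,y\to I\,p'\,y'\to\hat r,\qquad
  \tr{c_j}:\forall\ov{p}\,\ov{z}.\,
     \tr{I}\,\ov{p}\,\ov{D_j}\,(c_j\,p\,z)\,(c_j\,p'\,z').
\]
We add
\[
  \tr{\Omega}=\lambda(P\,P':\Prop).\,\top,\qquad
  \tr{\Prf}=\lambda\ov{P:\Omega}.\,\lambda(e:P)(e':P').\,\top,\qquad
  \tr{\quo{M}}=\star.
\]
The recursors and the three eliminators are translated in the proof of
Theorem~\ref{thm:abs}.
\end{dfn}

The translation never looks inside $\quo{M}$, so it never meets an axiom. In
exchange, the eliminators must be shown to be parametric with no information
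about the proofs that they eliminate.

\begin{thm}[Abstraction theorem with axioms]\label{thm:abs}
For every set of axioms $\Delta$:
\begin{enumerate}
\item if $\Gamma\vax M:B$, then $\tr{\Gamma}\virr M:B$,
  $\tr{\Gamma}\virr M':B'$ and $\tr{\Gamma}\virr\tr{M}:\tr{B}\,M\,M'$;
\item if $\Gamma\vax M\equiv N:B$, then
  $\tr{\Gamma}\virr\tr{M}\equiv\tr{N}:\tr{B}\,M\,M'$.
\end{enumerate}
The translation of a derivation of \cicr uses neither $\Delta$ nor proof
irrelevance.
\end{thm}

\begin{proof}
We argue by simultaneous induction on derivations, including those that
validate inductive definitions. The judgements on $M$ and $M'$ come from
erasure, renaming and weakening.

\emph{Pure rules.} These are treated as in~\cite{KL12b}. Induction on $M$
gives $\tr{M[N/x]}=\tr{M}[N/x,N'/x',\tr{N}/x_R]$; for an imported term both
sides are $\star$. This settles application and $\beta$. Variables,
abstractions and congruences follow directly, and conversion follows from
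item~2. If $s:\Type_k$, then $x\to x'\to\hat s$ has sort $\Type_k$, as the
rules for sorts require. The relation of a product in $\Prop$ or $\Set_k$ is
in $\Prop$ by impredicativity. The relation of a product in $\Type_k$
quantifies only over types of level at most $k$. Subtyping is preserved since
$s\mapsto\hat s$ is monotone.

\emph{Inductive definitions.} If $z_k$ is recursive, then $z_{k,R}$ has type
$\forall\ov{v}.\,\tr{I}\,\ov{p}\,\ov{E}\,(z_k\,v)\,(z'_k\,v')$. These are the
only recursive arguments of $\tr{c_j}$, and they do not occur later. Levels
matter only if $r=\Type_i$, and then they do not increase. So $\tr{I}$ is well
formed. If $I$ is a singleton then so is $\tr{I}$, because a proof $z_k$ gives
three proofs and an index $z_k$ gives three indices.

\emph{Recursors.} We omit the parameters. We first claim that if $I$ may be
eliminated into $s$, then $\tr{I}$ has a recursor into $\hat s$
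satisfying~\eqref{eq:iota}. The primitive recursor serves unless $r=\Set_i$
and $s=\Type_l$. In that case $I$ is small, and we define one. The
construction combines the nested case analysis of~\cite[\S4.4]{KL12b} with
constraints on indices as in~\cite{AM17}.

Let $\Theta$ be a motive for $\tr{I}$ and let $N_j$ be branches. For each $j$,
declare an inductive proposition $J_j$ with parameters $z,z'$ and indices
$y_R,a_R$. These indices have the types that they have in the telescope
$\ov{y},\ov{a:I\,y}$ when $y,y',a,a'$ are $D_j,D'_j,c_j\,z,c_j\,z'$. The only
constructor is
\[
  \kw{mk}_j:\forall z_R.\,J_j\,z\,z'\,\tr{D_j}\,(\tr{c_j}\,\ov{z}).
\]
By smallness the $z_R$ are proofs, so $J_j$ is a singleton. By case analysis
on $a$ and $a'$, define a proposition $K\,\ov{y}\,\ov{a}$ that computes to
$J_j\,z\,z'\,y_R\,a_R$ when $a=c_j\,z$ and $a'=c_j\,z'$, and to $\bot$ when
the constructors differ. Case analysis on $a_R$, into $\Prop$, gives
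$\kw{inv}:\forall\ov{y}\,\ov{a}.\,K\,\ov{y}\,\ov{a}$, which sends
$\tr{c_j}\,\ov{z}$ to $\kw{mk}_j\,z_R$.

Now use recursion on $a$ with the motive
$\lambda y\,a.\,\forall y'\,y_R\,a'\,a_R.\,\Theta\,\ov{y}\,\ov{a}$. In each
branch, analyse $a'$ and then $\kw{inv}\,\ov{y}\,\ov{a}$. For distinct
constructors this eliminates $\bot$. For equal ones it provides $z_R$ and
turns the goal into $\Theta\,\ov{D_j}\,\ov{c_j\,z}$. We answer with
$N_j\,\ov{z}$ applied to one function of $\ov{v}$ for each recursive $z_k$,
namely the induction hypothesis for $z_k\,v$ instantiated at $E'$, $\tr{E}$,
$z'_k\,v'$ and $z_{k,R}\,\ov{v}$. On $\ov{c_j\,z}$ all these eliminations
compute, which gives~\eqref{eq:iota} and proves the claim.

Given $\ov{C}$ and $\ov{F}$, we define $\tr{\rec}\,\ov{C}\,\ov{F}$ as the
recursor of $\tr{I}$ with
\[
  \Theta=\lambda\ov{y}\,\ov{a}.\,
    C_R\,\ov{y}\,\ov{a}\,(\rec\,C\,F\,y\,a)\,(\rec\,C'\,F'\,y'\,a'),
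  \qquad
  N_j=\lambda\ov{z}\,h_R.\,F_{j,R}\,\ov{z}\,(h_k,h'_k,h_{k,R})_k ,
\]
where $h_k$ is the term in~\eqref{eq:iota}. Each $N_j$ is well typed
by~\eqref{eq:iota} for $I$. Equation~\eqref{eq:iota} for $\tr{I}$ is then, up
to $\beta$, the translation of~\eqref{eq:iota} for $I$. So far neither
$\Delta$ nor irrelevance has been used.

\emph{Imported terms.} The term $\tr{\Omega}$ has type
$\Prop\to\Prop\to\Type_1$ by cumulativity, and $\tr{\Prf}$ has the required
type by definition. If $B$ is $\Omega$ or $\Prf\,P$, then
$\tr{B}\,M\,M'\equiv\top$. So $\star$ translates both import rules, and
irrelevance translates~\eqref{eq:conv}.

\emph{Absurdity.} The arguments of $\tr{\kw{abort}}$ include a proof of
$\bot$, which we eliminate.

\emph{Equality.} Given $\ov{A},\ov{a},\ov{C},\ov{u},\ov{b},\ov{e}$, we must
inhabit
\[
  C_R\,\ov{b}\,\ov{e}\,(\kw{cast}\,A\,a\,C\,u\,b\,e)\,
    (\kw{cast}\,A'\,a'\,C'\,u'\,b'\,e').
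\]
Generalize $b_R$ and $e_R$, then eliminate $e:a=b$ and $e':a'=b'$. The goal
becomes $C_R\,a\,a'\,b_R\,\kw{refl}\,\kw{refl}\,e_R\,u\,u'$, with
$b_R:A_R\,a\,a'$ and $e_R:\top$. Since $A:\Set_i$, the type $A_R\,a\,a'$ is a
proposition. Hence $b_R\equiv a_R$ and $e_R\equiv\star$, and $u_R$ has the
required type. When $e$ and $e'$ are $\kw{refl}$ this term computes to $u_R$,
which is the translated equation.

\emph{Well-founded recursion.} Given $\ov{A},\ov{R},\ov{C},\ov{f}$, put
$w=\kw{wf}\,A\,R\,C\,f$. By recursion on $q:\kw{Acc}\,R\,x$ we define
\[
  L\,x\,q:\forall x'\,(x_R:A_R\,x\,x')\,(q':\kw{Acc}\,R'\,x').\;
    C_R\,\ov{x}\,(w\,x\,q)\,(w'\,x'\,q').
\]
For $q=\kw{intro}\,x\,h$, analyse $q'$ as $\kw{intro}\,x'\,h'$. Put
$g=\lambda y\,e.\,w\,y\,(h\,y\,e)$, so that $w\,x\,q\equiv f\,x\,g$ and
$w'\,x'\,q'\equiv f'\,x'\,g'$. We answer with
\[
  f_R\,\ov{x}\,g\,g'\,
    \bigl(\lambda\ov{y}\,\ov{e}.\,L\,y\,(h\,y\,e)\,y'\,y_R\,
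      (h'\,y'\,e')\bigr).
\]
Finally, set $\tr{\kw{wf}}\,\ov{A}\,\ov{R}\,\ov{C}\,\ov{f}\,\ov{x}\,\ov{q}
=L\,x\,q\,x'\,x_R\,q'$. The last display is, up to $\beta$, the translation of
the right-hand side of the equation for $\kw{wf}$. So that equation is
preserved too.
\end{proof}

With this translation, some form of proof irrelevance is unavoidable. Let
$q_0,q_1$ be proofs of $Q$. In the type of $\tr{\kw{cast}}$, take all the
types to be $\kw{unit}$, let $A_R$ be constantly $Q$, let $a_R=q_0$ and
$b_R=q_1$, and let $C_R\,\ov{b}\,\ov{e}$ be constantly $q_0=b_R$. Any
inhabitant of that type then proves $q_0=q_1$.

\section{Parametricity for the Full Calculus}\label{sec:full}

Theorem~\ref{thm:abs} leaves out programs that cast along an imported equality
of types, or that use strong elimination over a non-small definition in
$\Set_i$. We now allow both. In this section we work in ZFC with inaccessible
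cardinals $\kappa_0<\kappa_1<\cdots$.

\subsection{A set-theoretic model}

We use a proof-irrelevant model in which values record their shape. Using
tagged tuples, fix five disjoint kinds of sets: the proof $\bullet$, type
codes $\ty(S)$, functions $\fn(f)$, constructor values $\con(j,z)$, and atoms
$\atm(\tau,i,a)$. Each has greater rank than its components, and $\bullet$ is
hereditarily finite. A set is \emph{pure} if it equals $\{\bullet\}$ or does
not contain $\bullet$. As in~\cite{MW03}, put
\[
  \lam(f)=\begin{cases}\bullet&\text{if every value of $f$ is $\bullet$,}\\
    \fn(f)&\text{otherwise,}\end{cases}
  \qquad \bullet\cdot a=\bullet,\qquad \fn(f)\cdot a=f(a).
\]
We write $M_\rho$ for the value of $M$ under a valuation $\rho$, and we treat
a code $\ty(S)$ as the set $S$ when speaking of its elements. Then
\begin{gather*}
  \Prop_\rho=\ty\{\ty(\emptyset),\ty\{\bullet\}\},\qquad
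  (\Type_i)_\rho=\ty\{\ty(S)\mid S\in V_{\kappa_i}\text{ pure}\},\\
  (\forall x:A.B)_\rho=\ty\{\lam(f)\mid
     f\in\textstyle\prod_{a\in A_\rho}B_{\rho,a}\},\\
  (\lambda x:A.M)_\rho=\lam(a\in A_\rho\mapsto M_{\rho,a}),\qquad
  (M\,N)_\rho=M_\rho\cdot N_\rho .
\end{gather*}

Constants are curried with $\lam$. For fixed parameters, an inductive family
outside $\Prop$ is the least family that contains $\con(j,z)$ at index $D_j$
for all well-typed arguments $z$. A family in $\Prop$ is defined in the same
way, with $\bullet$ in place of $\con(j,z)$. Each element, with its index,
appears at some stage of this inductive definition, later than the values of
its recursive arguments. Recursors into $\Prop$ have value $\bullet$, and
their types are true by induction on stages. The other recursors are defined
by~\eqref{eq:iota}, by recursion on stages. This is unambiguous: outside
$\Prop$ the value determines $j$ and $z$, and for a singleton the indices
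determine $z$.

Soundness is the usual induction on derivations~\cite{LW11}, and the facts
that depend on the encoding are these.
\begin{itemize}
\item We have $\lam(f)\cdot a=f(a)$ on the domain of $f$. This gives
  application and $\beta$, and shows that an element of a product is
  determined by its applications.
\item A product of subsets of $\{\bullet\}$ is a subset of $\{\bullet\}$. This
  gives impredicativity.
\item A product of pure sets is pure. If it contains $\bullet$, then every
  factor contains $\bullet$ and so equals $\{\bullet\}$. Universes and
  inductive types are visibly pure, and inaccessibility gives the size bounds.
\item The same $\lam$ is used at every product, whatever its sort or codomain.
  So values do not depend on typing derivations, and subtyping, including
  $\Prop<:\Type_0$, is inclusion.
\end{itemize}
Equality is interpreted by equality of sets. The model validates definitional
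proof irrelevance, excluded middle, and functional and propositional
extensionality. By the axiom of choice it also interprets Hilbert's choice
operator. We say that $\Delta$ is \emph{interpreted} when each axiom has been
given a value in its type.

\subsection{The abstraction theorem}

\begin{dfn}[Safe terms]
A well-typed term of \cic is \emph{safe} if every occurrence of an axiom lies
in a subterm that is a proof or a type. We assume throughout that the indices
$E$ of recursive arguments in singleton definitions are safe; for $\kw{Acc}$
they are variables.
\end{dfn}

If all the axioms are propositions, every term is safe. A safe term may also
use Hilbert's operator inside its proofs and types.

\begin{dfn}[Flat types]
Over type variables $X_k:\Set_{i_k}$, the \emph{structural} types are the
well-formed types of \cica generated by
\[
  G,H::=X_k\mid\kw{nat}\mid\kw{list}\,G\mid G+H\mid\Sigma x:G.H
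     \mid\forall x:G.H\mid[M=_G N],
\]
where $M,N$ are safe terms, and $\kw{nat}$, $\kw{list}$, $+$, $\Sigma$ are the
usual definitions in the sorts $\Set_i$. A \emph{prenex} type is a closed type
$\forall X_1\dots X_n.\,G$ with $G$ structural and $n\geq0$. The \emph{flat}
types are generated from the prenex types by $\to$, $\times$, $+$ and
$\kw{list}$.
\end{dfn}

Flat types can have any rank, since prenex types may be nested to any depth on
the left of arrows.

The difficulty with a cast is that equal types may have been assigned
different relations. We avoid it by using one relation on values, with no
reference to types. Atoms make this relation contain a copy of every other.
For each triple $\tau=(S,S',R)$, with $S,S'$ pure sets in some $V_{\kappa_i}$
and $R\subseteq S\times S'$, put $\alpha_\tau(a)=\atm(\tau,0,a)$ for $a\in S$
and $\alpha'_\tau(a')=\atm(\tau,1,a')$ for $a'\in S'$. Let $W$ be the least
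symmetric relation that contains, for all such $\tau,a,a'$, the pairs
\[
  (a,\alpha_\tau a),\quad(\alpha_\tau a,\alpha_\tau a),\quad
  (a',\alpha'_\tau a'),\quad(\alpha'_\tau a',\alpha'_\tau a'),\quad
  \text{and}\quad(\alpha_\tau a,\alpha'_\tau a')\text{ if }(a,a')\in R.
\]

\begin{dfn}[Relation on values]\label{def:approx}
By recursion on the rank of $u$, let $u\approx u'$ hold exactly in the
following cases:
\begin{enumerate}
\item $u=\bullet$ or $u'=\bullet$;
\item $u$ and $u'$ are both type codes;
\item $u=\con(j,z)$, $u'=\con(j,z')$, and $z\approx z'$ componentwise;
\item $u=\fn(f)$, $u'=\fn(f')$, and $f(a)\approx f'(a')$ for all
  $a\approx a'$ in the respective domains;
\item $(u,u')\in W$.
\end{enumerate}
\end{dfn}

\begin{thm}[Abstraction theorem in the model]\label{thm:model}
Let $\Delta$ be interpreted, and let $M$ be a safe term of \cic.
\begin{enumerate}
\item If $\Gamma\vD M:B$, and $\rho,\rho'$ are valuations of $\Gamma$ with
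  $\rho\approx\rho'$ pointwise, then $M_\rho\approx M_{\rho'}$.
\item If $T$ is flat and $\vD M:|T|$, then the proposition $\tr{T}\,M\,M$ is
  true in the model.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of item 1]
Every pair in $W$ contains an atom. So two functions can be related only by
clause~4, and two constructor values only by clause~3. With clause~1, this
gives two rules.
\begin{itemize}
\item[(A)] If $u\approx u'$ and $a\approx a'$, then
  $u\cdot a\approx u'\cdot a'$ whenever both are defined.
\item[(L)] If $f(a)\approx f'(a')$ for all $a\approx a'$ in the respective
  domains, then $\lam(f)\approx\lam(f')$.
\end{itemize}

We use induction on the list of inductive definitions, and then on $M$. If $M$
is a proof or a type, clause~1 or~2 applies. Otherwise $M$ is not an axiom,
and its immediate subterms are safe. Variables are covered by the hypothesis,
applications by (A), and abstractions by (L). Inductive families and
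constructors are covered by (L) and clauses 1--3.

There remains a recursor into a sort other than $\Prop$. By (L) we may fix
related parameters, motives and branches $F\approx F'$. Let $\varrho,\varrho'$
be the resulting functions of the indices and of the eliminated value. We
prove the following by induction on the stage of $(y,a)$: if $a\approx a'$,
and if also $y\approx y'$ in case $I$ is in $\Prop$, then
$\varrho(y,a)\approx\varrho'(y',a')$.

If $I$ is not in $\Prop$, clause~3 gives $a=\con(j,z)$ and $a'=\con(j,z')$
with $z\approx z'$. If $I$ is in $\Prop$, it is a singleton; let $z,z'$ be the
arguments determined by $y,y'$. Each pair $(z_k,z'_k)$ is $(\bullet,\bullet)$
or a pair of corresponding indices, so again $z\approx z'$. In both cases,
by~\eqref{eq:iota}, we must relate $F_j\cdot z\cdot h$ and
$F'_j\cdot z'\cdot h'$.

Let $z_k$ be recursive, and let $v\approx v'$ be well-typed arguments for
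$z_k$ and $z'_k$. Then $z_k\cdot v\approx z'_k\cdot v'$ by (A). In the
singleton case the two values of $E$ are related as well, because $E$ is safe
and mentions only earlier definitions. The stage has decreased, so
$h_k\cdot v\approx h'_k\cdot v'$. Thus $h\approx h'$ by (L), and (A)
concludes.
\end{proof}

For item~2 we identify $\approx$ on flat types. By induction on rank,
$\approx$ is symmetric.

\begin{lem}\label{lem:atoms}
Let $\tau=(S,S',R)$, $\hat S=\alpha_\tau[S]$ and $\hat S'=\alpha'_\tau[S']$.
These two sets are pure, and lie in every $V_{\kappa_i}$ that contains $S$ and
$S'$. The relation $\approx$ restricts to the graph of $\alpha_\tau$ on
$S\times\hat S$, and to the identity on $\hat S\times\hat S$; likewise for
$S'$. On $\hat S\times\hat S'$ it restricts to the image of $R$.
\end{lem}

\begin{proof}
The first claim is clear. If $S=\{\bullet\}$, then $S\times\hat S$ consists of
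one pair, which is related; likewise for $S'$. For all the other pairs in
question, only clause~5 can apply. In a pair contributed to $W$ by a triple
$\tau_0$, every component of maximal rank is an atom labelled $\tau_0$. In the
pairs in question such a component is labelled $\tau$, so $\tau_0=\tau$. For
reasons of rank, no element of $S\cup S'$ is an atom labelled $\tau$. The
claims can now be read off the definition of $W$.
\end{proof}

Let $G$ be structural, let $\rho,\rho'$ be valuations of its context, and let
$R_k\subseteq\rho X_k\times\rho'X_k$. Define
$G\{R\}\subseteq G_\rho\times G_{\rho'}$ as follows. At $X_k$ it is $R_k$. At
$\kw{nat}$, $\kw{list}$, $+$ and $\Sigma$ it asks for equal constructors and
related components. At a product it asks that related arguments give related
results. At an equation it is total. Unfolding the translation shows that
$G\{R\}$ is the relation denoted by $\tr{G}$.

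\begin{lem}\label{lem:struct}
Let $G$ be structural.
\begin{enumerate}
\item If $\approx$ agrees with $R_k$ on each $\rho X_k\times\rho'X_k$, then it
  agrees with $G\{R\}$ on $G_\rho\times G_{\rho'}$.
\item If $\rho=\rho'$ and each $R_k$ is the identity, then $G\{R\}$ is the
  identity.
\item Suppose that $\rho\approx\sigma$, and that $\approx$ restricts to the
  graph of a bijection on each $\rho X_k\times\sigma X_k$. Then it restricts
  to the graph of a bijection $\varphi:G_\rho\to G_\sigma$.
\item Suppose that $(\rho,\sigma)$ and $(\rho',\sigma')$ are both as in
  item~3, with bijections $\varphi$ and $\varphi'$. If each $\hat R_k$ is the
  image of $R_k$ under the bijections at $X_k$, then $G\{\hat R\}$ is the
  image of $G\{R\}$ under $\varphi\times\varphi'$.
\end{enumerate}
\end{lem}

\begin{proof}
Each item is proved by induction on the type.

1) Data types use clause~3, and equations use clause~1. At a product, if
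neither $u$ nor $u'$ is $\bullet$, use clause~4 and the induction hypotheses.
If, say, $u=\bullet$, then $u\approx u'$. Moreover
$u\cdot a=\bullet\approx u'\cdot a'$ for all arguments. By the induction
hypothesis for the codomain, $u$ and $u'$ are therefore related in the other
sense too.

2) Constructor values are determined by their components, and elements of a
product by their applications.

3) Consider $[M=_G N]$, and let $\varphi$ be the bijection for $G$. Item~1 of
Theorem~\ref{thm:model} gives $\varphi(M_\rho)=M_\sigma$ and
$\varphi(N_\rho)=N_\sigma$. So the equation denotes $\{\bullet\}$ on both
sides or $\emptyset$ on both sides. Next consider $\forall x:G.H$. For
$a\in G_\rho$ we have $(\rho,a)\approx(\sigma,\varphi a)$, hence a bijection
$\varphi_a$ for $H$. By item~1, $u\approx u'$ holds exactly when
\begin{equation}\label{eq:transport}
  u'\cdot\varphi(a)=\varphi_a(u\cdot a)\qquad\text{for all }a\in G_\rho,
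\end{equation}
and this defines a bijection. At data types the bijection acts componentwise.

4) At $X_k$ this is the hypothesis, and at equations both relations are total.
At data types the bijections act componentwise. At a product, the induction
hypothesis for the domain matches the related pairs of arguments.
Then~\eqref{eq:transport} and the induction hypothesis for the codomain match
the related pairs of results.
\end{proof}

\begin{proof}[Proof of item 2 of Theorem~\ref{thm:model}]
By item~1 it suffices to show that $\approx$ coincides, on each flat type $T$,
with the relation denoted by $\tr{T}$. This property passes through $\to$,
$\times$, $+$ and $\kw{list}$ by the argument for
Lemma~\ref{lem:struct}(1). So let $T=\forall X_1\dots X_n.\,G$ be prenex, with
elements $u,u'$. For a list of sets $S$, write $u\,S$ for $u$ applied to their
codes.

Suppose that $\tr{T}$ relates $u$ and $u'$. Given $S$ and $S'$, let $R_k$ be
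the restriction of $\approx$ to $S_k\times S'_k$. Then
$(u\,S,u'S')\in G\{R\}$, so $u\,S\approx u'S'$ by Lemma~\ref{lem:struct}(1).
Rule (L) gives $u\approx u'$.

Conversely, suppose that $u\approx u'$. Any two codes are related, so by (A)
\begin{equation}\label{eq:all}
  u\,U\approx u'\,U'\qquad\text{for all lists of sets $U,U'$ in the domain.}
\end{equation}
Let $S,S',R$ be given. Apply Lemma~\ref{lem:atoms} to each $(S_k,S'_k,R_k)$ to
obtain copies $\hat S,\hat S'$, and let $\hat R$ be the image of $R$.
Lemma~\ref{lem:struct}(3) provides bijections $\varphi:G_S\to G_{\hat S}$ and
$\varphi':G_{S'}\to G_{\hat S'}$. We use~\eqref{eq:all} five times, together
with Lemma~\ref{lem:struct}(1--3).
\begin{itemize}
\item At $(S,\hat S)$ and $(\hat S,\hat S)$, it gives
  $\varphi(u\,S)=u'\hat S=u\,\hat S$.
\item At $(\hat S',S')$ and $(\hat S',\hat S')$, it gives, by symmetry,
  $\varphi'(u'S')=u\,\hat S'=u'\hat S'$.
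\item At $(\hat S,\hat S')$, it gives $(u\,\hat S,u'\hat S')\in G\{\hat R\}$.
\end{itemize}
Hence $(\varphi(u\,S),\varphi'(u'S'))\in G\{\hat R\}$. By
Lemma~\ref{lem:struct}(4), $(u\,S,u'S')\in G\{R\}$, as required.
\end{proof}

\subsection{A free theorem that cannot be derived}

\begin{thm}[Independence]\label{thm:indep}
Let $T=\forall A:\Set_0.\,A\to A$. In \cicr with axioms for excluded middle in
$\Prop$ and for functional extensionality, there is a closed term $t:T$ such
that $\tr{T}\,t\,t$ is neither provable nor refutable in \cic with these
axioms. This remains so after adding propositional extensionality, Hilbert's
choice operator and definitional proof irrelevance.
\end{thm}

\begin{proof}
Let $\kw{Pair}:\Set_0\to\Set_0\to\Set_0$ be a fresh inductive type of pairs.
For $A:\Set_0$ and $P:\Prop$, put
\[
  B_2(P)=\kw{Pair}\,(P\to\kw{bool})\,A,\qquad
  B_1(P)=\kw{Pair}\,(P\to\kw{unit})\,A,\qquad
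  Q=\forall P:\Prop.\,P\to B_2(P)=B_1(P).
\]
We construct $e:B_2(Q)=B_1(Q)$ by excluded middle on $Q$. If $q:Q$, take
$q\,Q\,q$. If $\neg Q$, functional extensionality identifies the families
$\lambda h:Q.\,\kw{bool}$ and $\lambda h:Q.\,\kw{unit}$, and we apply
$Y\mapsto\kw{Pair}\,(\forall h:Q.\,Y\,h)\,A$ to this equality. Define
\[
  t=\lambda(A:\Set_0)(a:A).\;
    \kw{snd}\,\bigl(e_*\,(\lambda h:Q.\,\kw{true},\ a)\bigr),
\]
where $e_*:B_2(Q)\to B_1(Q)$ is transport along $e$. This is an elimination of
a singleton into $\Set_0$, which \cicr allows.

The term $t$ is safe. By Theorem~\ref{thm:model}, $\tr{T}\,t\,t$ is true in
the model, so it is not refutable.

Now change the model at $\kw{Pair}$. Interpret $\kw{Pair}\,S\,S'$ by the pure
set $\{\con(1,\xi)\mid\xi<\mathrm{card}(S\times S')\}$, and choose a bijection
$\pi_{S,S'}$ from $S\times S'$ onto it. Interpret the constructor by
$\pi_{S,S'}$, and define the recursor through its inverse. The rules for
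$\kw{Pair}$ hold for any choice of bijections. The other clauses of the
interpretation are unchanged, so we still have a model of \cic and of all the
principles listed.

Let $S_2$, $S_1$ and $N$ be the sets denoted by $\top\to\kw{bool}$,
$\top\to\kw{unit}$ and $\kw{nat}$. Both $S_2\times N$ and $S_1\times N$ are
countably infinite. So $\kw{Pair}\,S_2\,N$ and $\kw{Pair}\,S_1\,N$ are the
same set, and we may choose the bijections so that
\[
  \pi_{S_2,N}(\lambda h.\,\kw{true},\,0)=\pi_{S_1,N}(\lambda h.\,\kw{tt},\,1).
\]
Every true proposition has the same value as $\top$, so $Q$ is true for
$A=\kw{nat}$. Transport is the identity on values. Hence $t\,\kw{nat}\,0$
denotes $1$. But $\tr{T}\,t\,t$, applied to the relation
$\lambda x\,x'.\,x=0$, implies $t\,\kw{nat}\,0=0$. So $\tr{T}\,t\,t$ is false
in this model, and is not provable.
\end{proof}

Thus no treatment of propositions gives derivable free theorems for all of
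\cicr with these two axioms, as long as $T$ keeps its usual relation. If
$\kw{cast}$ were allowed for $A:\Type_1$, we could write $t$ in \cica by
importing $Q$ and $e$. Theorem~\ref{thm:abs} would then be false.

\section{Applications}

Consider a loop whose termination is known only by contradiction:
\[
  \kw{until}:\forall(A:\Set_0)(p:A\to\kw{bool})(f:A\to A)(a:A).\;
    [\neg\forall n.\,p\,(f^n\,a)=\kw{false}]\to A.
\]
It returns the first iterate of $f$ on $a$ that satisfies $p$. In \cica it is
defined by $\kw{wf}$ for the relation
$R\,y\,x=\quo{p\,x=\kw{false}\wedge y=f\,x}$. The accessibility of $a$ follows
from the hypothesis by excluded middle. Let $\phi:A\to A'$ satisfy
$p'\circ\phi=p$ and $f'\circ\phi=\phi\circ f$ pointwise.
Theorem~\ref{thm:abs}, applied to the graph of $\phi$, yields a proof of
\[
  \phi\,(\kw{until}\,A\,p\,f\,a\,e)=\kw{until}\,A'\,p'\,f'\,(\phi\,a)\,e'
\]
for any proofs $e$ and $e'$ of the two hypotheses.

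The example on finite groups in~\cite{KL12a} also extends. Represent a finite
subgroup by a list with imported proofs of closure. Let $Z$ be a closed term
that takes a carrier, group operations and imported proofs of the group laws,
and maps finite subgroups to finite subgroups. Only the operations impose
conditions on a relation over the carrier, since any two imported proofs are
related. Keller and Lasson's two choices of relation then show that
$Z\,G\subseteq G$ and that $Z$ commutes with homomorphisms. By
Theorem~\ref{thm:abs} these facts are derivable for every such $Z$ in \cica,
whichever axioms were used to prove that $Z\,G$ is a subgroup.

The type of $Z$ can also be written as a prenex type. Express $\neg P$ as
$P\to[0=1]$, and $x\in l$ as
$\neg\forall l_1\,l_2.\,\neg[l=l_1\mathbin{+\!\!+}(x::l_2)]$. By
Theorem~\ref{thm:model}, both facts are then true in the model for every safe
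$Z$ of \cic over interpreted axioms.

\section{Conclusion}

Proofs from arbitrary axioms are compatible with the abstraction theorem when
they act on programs through absurdity, equality of data and well-founded
recursion, and the target has definitional proof irrelevance. With casts along
equalities of types, derivability can fail. The free theorems of safe terms at
flat types are nevertheless true in the set-theoretic model.

We leave two questions open. The first is whether item~2 of
Theorem~\ref{thm:model} extends to all predicative System~F types, where an
inner quantified type may mention an outer type variable. The second is
whether excluded middle alone, without extensionality, can produce an
underivable free theorem at such a type.

\end{document}
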